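# A short proof of the convergence order 3/2 for Neumann boundary control on graded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** Apel, Pfefferer and Rösch proved the convergence order 3/2 for two discretizations of a linear-quadratic Neumann boundary control problem with box constraints on a polygon: piecewise constant controls with postprocessing, and variational discretization. We give a shorter proof under the same grading condition $\mu_j<\pi/\omega_j$, for desired states in the weighted $L^2$-space that matches the grading. The kinks of the control are treated by a discrete form of Rolle's theorem. This makes their structural assumption on the optimal control unnecessary, and no Sobolev space of fractional order is used.

**Keywords:** Neumann boundary control, control constraints, corner singularities, mesh grading, postprocessing, variational discretization

## 1 Introduction

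This paper deals with finite element approximations of the problem

$$
\min_{u\in U_{ad}}\ \frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Gamma)}^2,\qquad
U_{ad}:=\{u\in L^2(\Gamma): a\le u\le b\text{ a.e.}\},
\tag{1.1}
$$

where $\nu>0$ and $a\le b$ are real numbers and $y=Su$ is the weak solution of

$$
-\Delta y+y=0\quad\text{in }\Omega,\qquad \partial_ny=u\quad\text{on }\Gamma .
$$

Here $\Omega\subset\mathbb R^2$ is a bounded polygon with Lipschitz boundary $\Gamma$, not necessarily convex. It has corners $x^{(j)}$, interior angles $\omega_j\in(0,2\pi)$, and sides $\Gamma_j$ running from $x^{(j)}$ to the next corner, $j=1,\dots,m$. The mesh is graded towards $x^{(j)}$ with a parameter $\mu_j\in(0,1]$. We set

$$
\lambda_j:=\frac{\pi}{\omega_j},\qquad r_j(x):=|x-x^{(j)}|,\qquad \rho:=\prod_{j=1}^m r_j^{\,1-\mu_j},
$$

and assume throughout that

$$
\mu_j<\lambda_j\quad(j=1,\dots,m),\qquad \rho\,y_d\in L^2(\Omega).
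\tag{1.2}
$$

Two discretizations are considered. In the postprocessing approach of Meyer and Rösch [11], one computes with piecewise constant controls and then inserts the discrete adjoint state into the projection formula. In the variational approach of Hinze [7], the control is not discretized. For problem (1.1) on quasi-uniform meshes in nonconvex domains, Mateos and Rösch [10] obtained the order $1/2+\min_j\lambda_j$ for both. Apel, Pfefferer and Rösch [1, Theorems 3.3, 3.4 and 6.2] reached the order 3/2 by grading with $\mu_j<\lambda_j$. These three theorems are reproved here.

In [1] the desired state lies in the space $W^{0,2}_\beta(\Omega)$ defined by the weight $\prod_jr_j^{\beta_j}$. The finite element estimate applied there to the adjoint state tacitly requires $\beta_j\le1-\mu_j$. This condition is explicit in later statements of that estimate, see [9, Lemma 3.2] and [3, Lemma 4]. Assumption (1.2) covers all such $\beta$, and in particular every $y_d\in L^2(\Omega)$. Section 7 shows that some relation between $\beta$ and $\mu$ is necessary.

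The main difficulty of the postprocessing approach is that the optimal control has kinks. In [1, Assumption 3.2] it is assumed that the edges on which the control lacks weighted $H^{3/2}$-regularity have total length $O(h)$. The other edges are treated by quadrature estimates in weighted Sobolev–Slobodetskii spaces. Later work [2, 9] gives the bound $ch^2|\ln h|^{3/2}$, but needs Hölder continuous data and stronger grading, and retains an assumption of this type. So do all other analyses of the approach known to us; see also [17, Section 5.3] and [15, Section 1].

We do not count the edges that contain a kink. The quadrature error on such an edge is controlled by the slope of the adjoint state. Between two crossings of the same level, this slope changes sign. Hence the sum of these errors is controlled by second derivatives of the adjoint state, however many kinks there are. Apart from textbook facts, the only result we quote is the classical weighted $H^2$-regularity of the homogeneous Neumann problem.

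Several ideas are borrowed. The sign change argument is a discrete relative of the boundedness of $f\mapsto|f|$ in spaces of smoothness greater than one, due to Bourdaud and Meyer [5], Oswald [13], who also works with linear splines, and Savaré [16]. Interpolation in $W^{2,1}$ is familiar from adaptive methods, see Nochetto and Veeser [12]. The comparison with a superclose control and the monotonicity argument go back to [11, 7]. The use of the multiplicative trace inequality is taken from [1].

Section 2 provides the regularity result and the optimality system. Section 3 describes the discretization and states the results for the fully discrete approach. Section 4 contains the finite element and quadrature estimates, from which these results are derived in Section 5. The variational approach follows in Section 6, and Section 7 closes with some remarks.

The letter $c$ stands for positive constants independent of the mesh parameter $h$, and $A\sim B$ means $A\le cB$ and $B\le cA$. The norms and inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ carry the subscripts $\Omega$ and $\Gamma$.

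## 2 Regularity and optimality conditions

Since $0\le1-\mu_j<1$, the weight $\rho$ is bounded, $\rho^{-1}\in L^1(\Gamma)$, and $\rho^{-1}\in L^q(\Omega)$ for some $q>2$. Let $W$ be the space of functions with finite norm

$$
\|v\|_W:=\|v\|_{H^1(\Omega)}+\|\rho D^2v\|_\Omega .
$$

The Cauchy–Schwarz inequality gives $W\hookrightarrow W^{2,1}(\Omega)$. On a bounded plane Lipschitz domain, $W^{2,1}$ is embedded in $H^1$ and in the space of functions continuous up to the boundary, and functions in $W^{1,1}$ have traces in $L^1$. With the tangential derivative $\partial_\tau$ we therefore have

$$
\|v\|_{C(\bar\Omega)}+\|\partial_\tau v\|_{L^1(\Gamma)}\le c\|v\|_W .
\tag{2.1}
$$

For $u\in L^2(\Gamma)$ and $\rho z\in L^2(\Omega)$, define $Su,Pz\in H^1(\Omega)$ by

$$
(Su,v)_{H^1(\Omega)}=(u,v)_\Gamma,\qquad (Pz,v)_{H^1(\Omega)}=\int_\Omega zv\,dx\qquad\forall v\in H^1(\Omega).
\tag{2.2}
$$

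The last integral is bounded by $c\|\rho z\|_\Omega\|v\|_{H^1(\Omega)}$, by the Hölder and Sobolev inequalities.

We quote the following shift theorem. If $0\le\beta_j<1$ and $\beta_j>1-\lambda_j$ for all $j$, and $\sigma=\prod_jr_j^{\beta_j}$, then the weak solution of $-\Delta p+p=z$, $\partial_np=0$ satisfies $\|\sigma D^2p\|_\Omega\le c\|\sigma z\|_\Omega$. It belongs to the classical theory of corner singularities, see [18] and [8, Chapter 7]; for this formulation see [14, Lemma 3.11] or [3, Lemma 1]. By (1.2) we may take $\beta_j=1-\mu_j$, so that

$$
\|Pz\|_W\le c\|\rho z\|_\Omega .
\tag{2.3}
$$

If $y_d\notin L^2(\Omega)$, the square in (1.1) is understood to be expanded and its constant term omitted. The problem is strictly convex, and its unique solution $\bar u$ is characterized by the usual optimality system

$$
\bar y=S\bar u,\qquad \bar p=P(\bar y-y_d),\qquad \bar u=\Pi(-\bar p/\nu)\ \text{ on }\Gamma,
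\tag{2.4}
$$

where $\Pi t:=\max(a,\min(b,t))$. By (1.2) and (2.3), $\bar p\in W$. The function $\Pi$ is nondecreasing and has Lipschitz constant at most one, hence

$$
(\Pi s-\Pi t)^2\le(s-t)(\Pi s-\Pi t)\qquad\forall s,t\in\mathbb R.
\tag{2.5}
$$

## 3 Discretization and results for the fully discrete approach

We use the meshes of [1]. Let $\{\mathcal T_h\}$ be a shape-regular family of conforming triangulations of $\Omega$ into closed triangles. Put $h_T:=\operatorname{diam}T$ and $r_{T,j}:=\min_Tr_j$. Fix disjoint circular sectors of radii $R_j$ at the corners, and assume

$$
h_T\sim\begin{cases}
h^{1/\mu_j}&\text{if }r_{T,j}=0,\\
h\,r_{T,j}^{1-\mu_j}&\text{if }0<r_{T,j}\le R_j,\\
h&\text{if }r_{T,j}>R_j\text{ for all }j.
\end{cases}
\tag{3.1}
$$

The errors in our theorems are uniformly bounded, so we may assume that $h$ is small. Note that $h_T\le ch$.

Let $\mathcal G_h$ be the set of boundary edges, $V_h$ the space of continuous piecewise linear functions, and $I_h$ the nodal interpolation onto $V_h$. The operator $Q_h$ replaces a function on $\Gamma$ by its mean value on each $G\in\mathcal G_h$. It is the orthogonal projection of $L^2(\Gamma)$ onto the space $U_h$ of piecewise constant functions.

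Replacing $H^1(\Omega)$ by $V_h$ as trial and test space in (2.2) defines $S_h$ and $P_h$. For $u\in L^2(\Gamma)$ and $z\in L^2(\Omega)$, the definitions and the trace theorem give

$$
(S_hu,z)_\Omega=(u,P_hz)_\Gamma,\qquad \|S_hu\|_\Omega\le c\|u\|_\Gamma,\qquad\|P_hz\|_\Gamma\le c\|z\|_\Omega,
\tag{3.2}
$$

and the same holds for $S$ and $P$.

The fully discrete problem is (1.1) with $S_h$ in place of $S$ and $U_h\cap U_{ad}$ in place of $U_{ad}$. Its variational inequality can be tested edge by edge, so its unique solution $\bar u_h$ satisfies

$$
\bar y_h=S_h\bar u_h,\qquad\bar p_h=P_h(\bar y_h-y_d),\qquad\bar u_h=\Pi(-Q_h\bar p_h/\nu).
\tag{3.3}
$$

**Theorem 3.1.** *Under the conditions (1.2) and (3.1),*

$$
\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar p-\bar p_h\|_{L^2(\Gamma)}\le ch^{3/2}.
$$

The proof is given in Section 5. The estimate for the postprocessed control $\tilde u_h:=\Pi(-\bar p_h/\nu)$ is an immediate consequence.

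**Theorem 3.2.** *Under the conditions (1.2) and (3.1),*

$$
\|\bar u-\tilde u_h\|_{L^2(\Gamma)}\le ch^{3/2}.
$$

*Proof.* By (2.4), $|\bar u-\tilde u_h|\le\nu^{-1}|\bar p-\bar p_h|$ on $\Gamma$. Now apply Theorem 3.1. □

## 4 Finite element and quadrature estimates

We first record what is needed from the grading. Write $e_T(v):=\|D^2v\|_{L^1(T)}$.

**Lemma 4.1.** *Every $G\in\mathcal G_h$ satisfies $|G|\sim h\max_G\rho$, and $\#\mathcal G_h\le ch^{-1}$. Moreover,*

$$
\sum_{T\in\mathcal T_h}e_T(v)^2\le ch^2\|v\|_W^2\qquad\forall v\in W.
\tag{4.1}
$$

*Proof.* If $T$ contains no corner, shape regularity gives $h_T\le cr_{T,j}$ for all $j$. Then (3.1) says that $h_T\sim h\rho$ everywhere on $T$. If $T$ contains $x^{(j)}$, then for every edge $G$ of $T$

$$
h\max_G\rho\sim h\,h_T^{1-\mu_j}\sim h_T,\qquad\text{and}\qquad
\int_T\rho^{-2}dx\le c\int_0^{h_T}r^{2\mu_j-1}dr\le ch^2 .
$$

In both cases $|G|\sim h\max_G\rho$ for the edges of $T$, and $\|\rho^{-1}\|_{L^2(T)}\le ch$. The first relation implies $h\le c\int_G\rho^{-1}ds$, and summation gives $h\,\#\mathcal G_h\le c\|\rho^{-1}\|_{L^1(\Gamma)}$. The second implies $e_T(v)\le ch\|\rho D^2v\|_{L^2(T)}$, which gives (4.1). □

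The next lemma is standard, compare [4, 1]. We include its short proof.

**Lemma 4.2.** *For $v\in W$, $\rho z\in L^2(\Omega)$ and $u\in L^2(\Gamma)$,*

$$
\|v-I_hv\|_\Gamma\le ch^{3/2}\|v\|_W,\tag{4.2}
$$

$$
\|(P-P_h)z\|_\Gamma\le ch^{3/2}\|\rho z\|_\Omega,\tag{4.3}
$$

$$
\|(S-S_h)u\|_\Omega\le ch^{3/2}\|u\|_\Gamma.\tag{4.4}
$$

*Proof.* The embeddings of $W^{2,1}$ on the reference triangle and the Bramble–Hilbert lemma give

$$
\|v-I_hv\|_{C(T)}+\|\nabla(v-I_hv)\|_{L^2(T)}\le c\,e_T(v).
\tag{4.5}
$$

No power of $h_T$ appears because all three terms are invariant under dilation. Since $|G|\le ch$ and $|T|\le c$, we obtain from (4.1) both (4.2) and $\|v-I_hv\|_{H^1(\Omega)}\le ch\|v\|_W$.

Let $\eta:=(P-P_h)z$. Céa's lemma and (2.3) give $\|\eta\|_{H^1(\Omega)}\le ch\|\rho z\|_\Omega$. By Galerkin orthogonality and (2.3),

$$
\|\eta\|_\Omega^2=(\eta,P\eta-I_hP\eta)_{H^1(\Omega)}\le ch\|\eta\|_{H^1(\Omega)}\|\eta\|_\Omega .
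$$

The trace inequality $\|\eta\|_\Gamma^2\le c\|\eta\|_\Omega\|\eta\|_{H^1(\Omega)}$, see [6, Theorem 1.6.6], now yields (4.3). Estimate (4.4) follows because $((S-S_h)u,z)_\Omega=(u,(P-P_h)z)_\Gamma$ for all $z\in L^2(\Omega)$. □

The following lemma takes the place of the structural assumption. Given $g\in W$, let $d_G\ge0$ be the modulus of the difference of the values of $g$ at the two end points of $G\in\mathcal G_h$. We say that $G$ *crosses* $t\in\mathbb R$ if $t$ lies strictly between these values.

**Lemma 4.3.** *With $c$ independent of $g\in W$ and $t\in\mathbb R$,*

$$
\sum_{G\text{ crosses }t}d_G\le ch^{1/2}\|g\|_W .
$$

*In particular, $d_G\le ch^{1/2}\|g\|_W$ for every $G\in\mathcal G_h$.*

*Proof.* The second assertion follows from the first, since an edge with $d_G>0$ crosses some level.

Let $\|g\|_W=1$. It suffices to treat one side $\Gamma_j$. Let $\tau$ be its direction, and number its edges $G_1,\dots,G_n$ starting from $x^{(j)}$. The slope $s_i$ of $I_hg$ on $G_i$ is the mean value over $G_i$ of $f:=\tau\cdot\nabla g\in W^{1,1}(\Omega)$, and $d_{G_i}=|G_i||s_i|$.

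*Step 1: variation of the slopes.* By the trace and Poincaré inequalities on the reference triangle, the mean values of $f$ over two edges of a triangle $T$ differ by at most $ch_T^{-1}e_T(g)$. We pass from $G_l$ to $G_{l+1}$ through the triangles around their common node $x_l$. These are bounded in number and have diameter $\sim|G_l|$, so

$$
|G_l||s_{l+1}-s_l|\le c\sum_{T\ni x_l}e_T(g).
$$

As $l$ varies, at most $ch^{-1}$ triangles occur, each at most three times. The Cauchy–Schwarz inequality and (4.1) give

$$
\sum_{l=1}^{n-1}|G_l||s_{l+1}-s_l|\le ch^{-1/2}\,h=ch^{1/2}.
\tag{4.6}
$$

*Step 2: an edge with bounded slope.* Among the edges that meet the middle third of $\Gamma_j$, choose $G_k$ with $|s_k|$ minimal. By (2.1),

$$
\tfrac13|\Gamma_j||s_k|\le\|f\|_{L^1(\Gamma_j)}\le c .
$$

Thus $d_{G_k}\le ch$, and by symmetry it remains to consider the edges $G_i$ with $i<k$. They lie in the first two thirds of $\Gamma_j$, where $\rho$ is comparable to the nondecreasing function $r_j^{1-\mu_j}$. Lemma 4.1 therefore shows that

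$$
|G_i|\le c|G_l|\qquad\text{for }i\le l<k.
\tag{4.7}
$$

*Step 3: Rolle's argument.* Let $i<i'<k$ be consecutive indices of edges that cross $t$. Then $I_hg$ takes the value $t$ inside both $G_i$ and $G_{i'}$, so one of $s_{i+1},\dots,s_{i'}$ has the sign opposite to that of $s_i$. Hence $|s_i|\le\sum_{l=i}^{i'-1}|s_{l+1}-s_l|$, and by (4.7)

$$
d_{G_i}\le c\sum_{l=i}^{i'-1}|G_l||s_{l+1}-s_l| .
$$

For the last crossing edge $G_i$ with $i<k$, we compare $s_i$ with $s_k$ instead and obtain

$$
d_{G_i}\le ch+c\sum_{l=i}^{k-1}|G_l||s_{l+1}-s_l| .
$$

The ranges of summation are disjoint. Adding these inequalities and using (4.6) completes the proof. □

**Lemma 4.4.** *For every $g\in W$,*

$$
\|S(\Pi g-\Pi Q_hg)\|_\Omega\le ch^{3/2}\|g\|_W .
$$

*Proof.* Put $\delta:=\Pi I_hg-\Pi Q_hI_hg$. Since $\Pi$ and $Q_h$ are nonexpansive in $L^2(\Gamma)$, the distance of $\delta$ from $\Pi g-\Pi Q_hg$ is at most $2\|g-I_hg\|_\Gamma$. By (4.2) it suffices to estimate $S\delta$.

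On each edge $G$ we have $|\delta|\le d_G$. If $G$ crosses neither $a$ nor $b$, then $\Pi$ is affine on the range of $I_hg|_G$, and so $\int_G\delta\,ds=0$. Let $v\in W$, and write $v=(v-v(x_G))+v(x_G)$ on $G$, where $x_G$ is the midpoint. Then

$$
|(\delta,v)_\Gamma|\le\sum_{G\in\mathcal G_h}|G|\,d_G\,\|\partial_\tau v\|_{L^1(G)}
+\|v\|_{C(\bar\Omega)}\sum_{G\text{ crosses }a\text{ or }b}|G|\,d_G
\le ch^{3/2}\|g\|_W\|v\|_W,
$$

by $|G|\le ch$, Lemma 4.3 and (2.1). Choose $v=PS\delta$. The left-hand side then equals $\|S\delta\|_\Omega^2$, and $\|v\|_W\le c\|S\delta\|_\Omega$ by (2.3). □

## 5 Supercloseness and proof of Theorem 3.1

One lemma serves both discretizations.

**Lemma 5.1 (Supercloseness).** *Assume (1.2) and (3.1), and let $Q$ be either $Q_h$ or the identity. Suppose that*

$$
y_h=S_hu_h,\qquad p_h=P_h(y_h-y_d),\qquad u_h=\Pi(-Qp_h/\nu),
$$

*and put $w:=\Pi(-Q\bar p/\nu)$. Then*

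$$
\|w-u_h\|_\Gamma+\|\bar y-y_h\|_\Omega+\|\bar p-p_h\|_\Gamma\le ch^{3/2}.
$$

*Proof.* We introduce the two consistency errors

$$
\eta:=(P_h-P)(\bar y-y_d),\qquad \zeta:=S_hw-\bar y=(S_h-S)w+S(w-\bar u).
$$

They satisfy

$$
\|\eta\|_\Gamma+\|\zeta\|_\Omega\le ch^{3/2}.
\tag{5.1}
$$

For $\eta$ this is (4.3), and for $(S_h-S)w$ it follows from (4.4) and $a\le w\le b$. The term $S(w-\bar u)$ vanishes if $Q$ is the identity. Otherwise it is bounded by Lemma 4.4 with $g=-\bar p/\nu$.

We now use, in this order, inequality (2.5), the fact that $w-u_h$ lies in the range of the orthogonal projection $Q$, and the identity $p_h-\bar p=P_h(y_h-\bar y)+\eta$ together with (3.2):

$$
\begin{aligned}
\nu\|w-u_h\|_\Gamma^2&\le(Q(p_h-\bar p),w-u_h)_\Gamma=(p_h-\bar p,w-u_h)_\Gamma\\
&=(y_h-\bar y,S_hw-y_h)_\Omega+(\eta,w-u_h)_\Gamma\\
&=-\|y_h-\bar y\|_\Omega^2+(y_h-\bar y,\zeta)_\Omega+(\eta,w-u_h)_\Gamma .
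\end{aligned}
$$

Young's inequality and (5.1) give

$$
\nu\|w-u_h\|_\Gamma^2+\|y_h-\bar y\|_\Omega^2\le\|\zeta\|_\Omega^2+\nu^{-1}\|\eta\|_\Gamma^2\le ch^3 .
$$

Finally, $\|p_h-\bar p\|_\Gamma\le c\|y_h-\bar y\|_\Omega+\|\eta\|_\Gamma\le ch^{3/2}$ by (3.2). □

*Proof of Theorem 3.1.* By (3.3), Lemma 5.1 applies with $Q=Q_h$ and $u_h=\bar u_h$. □

## 6 The variational approach

Let $u_h^*$ be the solution of (1.1) with $S_h$ in place of $S$ and with the admissible set $U_{ad}$ unchanged. It is characterized by

$$
u_h^*=\Pi(-p_h^*/\nu),\qquad p_h^*=P_h(S_hu_h^*-y_d).
$$

**Theorem 6.1.** *Under the conditions (1.2) and (3.1),*

$$
\|\bar u-u_h^*\|_{L^2(\Gamma)}\le ch^{3/2}.
$$

*Proof.* Apply Lemma 5.1 with $Q$ the identity. Then $w=\bar u$ by (2.4). □

## 7 Concluding remarks

*Comparison with the original proof.* Besides the structural assumption, the following parts of [1] are no longer needed:

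- weighted trace spaces of fractional order and the quadrature estimates in them;
- the splitting of functions into corner values and a part with homogeneous weighted norm;
- higher regularity of $\bar u$ and $\bar y$, and with it the shift theorem for inhomogeneous Neumann data;
- the maximum norm stability of the discrete adjoint operator.

*The midpoint interpolant.* The supercloseness result [1, Lemma 5.2] concerns the midpoint interpolant $R_h\bar u\in U_h$, and it also holds without the structural assumption. Let $g=-\bar p/\nu$ and $w=\Pi Q_hg$. Since $R_h\bar u=\Pi R_hg$ and $R_hI_hg=Q_hI_hg$, we have $|R_h\bar u-w|\le2\|g-I_hg\|_{C(G)}$ on each edge $G$. Hence (4.5), (4.1) and Lemma 5.1 give $\|R_h\bar u-\bar u_h\|_\Gamma\le ch^{3/2}$.

*The weight of the data.* The weight in the condition $y_d\in W^{0,2}_\beta(\Omega)$ cannot be chosen independently of the grading. Suppose that $\frac32(1-\mu_j)<\beta_j<1$ for some $j$, and choose $s$ with $1-\beta_j<s<(3\mu_j-1)/2$, so that $0<s<1$. Let $\chi$ be a smooth cut-off function with small support that equals one near zero, and put

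$$
p:=\chi(r_j)\,r_j^s,\qquad y_d:=S\,\Pi(-p/\nu)+\Delta p-p .
$$

Then $y_d\in W^{0,2}_\beta(\Omega)$, and (2.4) holds with $\bar p=p$. On a boundary edge $G$ at $x^{(j)}$, scaling shows that the $L^2(G)$-distance of $r_j^s$ from the linear functions is $\sim|G|^{s+1/2}\sim h^{(s+1/2)/\mu_j}$. This exponent is smaller than 3/2, so the estimate of Theorem 3.1 fails for these data.

*Higher orders.* We have removed the structural assumption only for the order 3/2. No claim is made about the nearly quadratic rates of [2, 9].

## References

[1] Th. Apel, J. Pfefferer, and A. Rösch. Finite element error estimates for Neumann boundary control problems on graded meshes. *Comput. Optim. Appl.*, 52(1):3–28, 2012. Numbering as in Preprint SPP1253-097, 2010.

[2] Th. Apel, J. Pfefferer, and A. Rösch. Finite element error estimates on the boundary with application to optimal control. *Math. Comp.*, 84:33–70, 2015.

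[3] Th. Apel, J. Pfefferer, S. Rogovs, and M. Winkler. $L^\infty$-error estimates for Neumann boundary value problems on graded meshes. arXiv:1804.10904, 2018.

[4] I. Babuška, R. B. Kellogg, and J. Pitkäranta. Direct and inverse error estimates for finite elements with mesh refinements. *Numer. Math.*, 33:447–471, 1979.

[5] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97:351–360, 1991.

[6] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[7] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30(1):45–61, 2005.

[8] V. A. Kozlov, V. G. Maz'ya, and J. Roßmann. *Elliptic Boundary Value Problems in Domains with Point Singularities*. American Mathematical Society, 1997.

[9] K. Krumbiegel and J. Pfefferer. Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations. *Comput. Optim. Appl.*, 61:373–408, 2015. Numbering as in arXiv:1311.6282.

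[10] M. Mateos and A. Rösch. On saturation effects in the Neumann boundary control of elliptic optimal control problems. *Comput. Optim. Appl.*, 49:359–378, 2011.

[11] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43(3):970–985, 2004.

[12] R. H. Nochetto and A. Veeser. Primer of adaptive finite element methods. In *Multiscale and Adaptivity: Modeling, Numerics and Applications*, Lecture Notes in Mathematics 2040. Springer, 2012.

[13] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.*, 33(1):57–66, 1992.

[14] J. Pfefferer. *Numerical analysis for elliptic Neumann boundary control problems on polygonal domains*. PhD thesis, Universität der Bundeswehr München, 2014.

[15] J. Pfefferer and B. Vexler. Numerical analysis for Neumann optimal control problems on convex polyhedral domains. arXiv:2409.10736, 2024.

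[16] G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.*, 27:1055–1074, 1996.

[17] M. Winkler. Error estimates for the finite element approximation of bilinear boundary control problems. arXiv:1901.03612, 2019.

[18] V. Zaionchkovskii and V. A. Solonnikov. Neumann problem for second-order elliptic equations in domains with edges on the boundary. *J. Math. Sci.*, 27(2):2561–2586, 1984.
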